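# Sequential Selection With Similarity Information: A Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much similarity information is worth in fixed-budget ranking and selection, and where in a procedure it should be used. We allow any set of performance vectors that is closed under truncation from below. This covers Laplacian smoothness, Lipschitz bounds, clusters, aligned graphs, and graphs that are partly wrong or mislabeled. For every such model, the best worst-case convergence rate of the error probability, over all sequential allocations and all selection criteria, is given by a linear program. The formula is asymptotically exact when the effective number of alternatives is large compared with $\log^2k$, where $k$ is the actual number, and this threshold cannot be lowered. The rate is attained by a procedure that uses similarity only to set its initial allocation and afterwards compares ordinary sample means. Moreover, every procedure is matched by one of this form on all models simultaneously, which determines the price of robustness to a wrong graph. For Laplacian models, we also obtain the exact leading term of the required budget, uniformly in $k$ and in the graph.

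**Key words:** ranking and selection, similarity information, large deviations, minimax optimality

## 1. Introduction

Ranking and selection divides a simulation budget among $k$ alternatives in order to find one whose mean is highest, or nearly so. Classical methods, such as optimal computing budget allocation (Chen et al. 2000) and the large deviations allocation of Glynn and Juneja (2004), learn about each alternative separately. When $k$ is large, it is natural to exploit the knowledge that some alternatives resemble others. This has been done in two main ways:

- Similarity can be built into the statistical model, so that each observation updates many estimates. Correlated Bayesian beliefs (Frazier et al. 2009) are the standard example.
- Similarity can be built into the selection criterion. Sun et al. (2019) and Zhou et al. (2024) replace the sample means $y$ by the *S-index* $(I+\lambda L)^{-1}y$, where $L$ is the Laplacian of a similarity graph.

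Zhou et al. (2024) derive the rate-optimal static allocation for the S-index, give an algorithm that learns it, and guard against a poor graph by relabeling its vertices as data arrive. Their work raises three questions that cannot be settled by studying a single criterion. What is the best rate that *any* procedure can extract from similarity information? Is the selection step the right place to use it? What must be given up in case it is wrong?

We answer these questions for large problems under the worst-case criterion. Some such criterion is needed because the optimal static allocation depends on the unknown means, and a procedure that learns it need not inherit its rate (Goldberger 2026, Li and Wan 2026). Our main result is that all similarity information can be compressed, without loss, into one vector of $k$ initial sampling proportions. After this vector has been chosen, neither smoothing nor correlated updating can improve the worst-case rate, even by a constant factor.

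The closest earlier results come from the bandit literature. For Laplacian models, Kocák and Garivier (2020) give an asymptotically optimal fixed-confidence procedure, which uses the graph and a correct smoothness bound at every step. Thaker et al. (2022) give sample complexity bounds that are nearly tight on certain graphs. For general classes of means, Chen et al. (2024) and Hanneke and Wang (2025) draw candidates from a fixed distribution, but their upper and lower bounds can be exponentially far apart. For fixed budgets, Komiyama et al. (2022) describe minimax rates through optimization problems over allocation functions.

Our procedure is a variant of sequential halving (Karnin et al. 2013). Its long first round is borrowed from Hassidim et al. (2020), who used it to obtain a sharp constant without similarity information. Zhao et al. (2023) showed that halving benefits from the presence of many good alternatives, with a rate that loses up to three logarithmic factors. Here that benefit has to be captured exactly.

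The contributions of this paper are as follows:

- We characterize the optimal rate of every similarity model by a linear program. Any procedure is matched, on all models at once, by one that consults similarity only before sampling begins.
- We show that the range of validity of this result is the best possible.
- We prove a version for finite budgets that loses a constant factor. On Laplacian models, we remove even that loss.
- We quantify the cost of using similarity only for selection, the cost of a static allocation, and the cost of insuring against a wrong graph.

Section 2 defines similarity models. Section 3 presents the procedure and the main theorem. Section 4 treats finite budgets, Section 5 returns to the S-index, and Section 6 concludes. All proofs are in the Appendix.

## 2. Similarity Models: Definition and Properties

There are $k\ge2$ alternatives. Outputs are independent, and those of alternative $i$ have distribution $\mathcal N(\mu_i,\sigma_i^2)$ with known $\sigma_i>0$. We write $\mu^*=\max_i\mu_i$, $\sigma=\max_i\sigma_i$ and $\nu=\sigma^2/\min_i\sigma_i^2$. The set of probability vectors in $\mathbb R^k$ is $\mathcal X$.

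A *procedure* with budget $M$ takes at most $M$ samples, adaptively and possibly at random, and then selects an alternative $J$ by any rule. For a tolerance $\delta>0$, its probability of bad selection is
$$\mathrm{PBS}(\mu,\delta)=P_\mu(\mu_J<\mu^*-\delta).$$

Similarity information says that certain values are close to each other. If all values below some level are raised to that level, no difference becomes larger, so the information remains true. This is the only property that we use.

**Definition 1.** A nonempty set $\Theta\subseteq\mathbb R^k$ is a *similarity model* if $(\mu-c\mathbf 1)^+\in\Theta$ whenever $\mu\in\Theta$ and $c\in\mathbb R$. The positive part is taken componentwise.

The following are similarity models.

- The *graph model* $\Theta(S,B)=\{\mu:\mu^TL\mu\le B^2\}$, where $B>0$, $S_{i,j}=S_{j,i}\ge0$, and $\mu^TL\mu=\sum_{i<j}S_{i,j}(\mu_i-\mu_j)^2$. This quadratic form is the penalty behind the S-index.
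- Any set defined by upper bounds on nondecreasing functions of the differences $|\mu_i-\mu_j|$. Examples are Lipschitz conditions, clusters, total variation bounds, and versions of these in which a given number of constraints may fail.
- The set of $\mu$ that are nonincreasing along some ordering in which $S$ is *aligned* in the sense of Zhou et al. (2024), meaning that each row of $S$ is nonincreasing away from the diagonal.
- Any union or intersection of similarity models, such as the union over all relabelings of a graph.
- The set $\mathbb R^k$, which represents the absence of information.

The *peak* of $\mu$ at tolerance $\delta$ is the vector
$$h(\mu,\delta)=\big(\mu-(\mu^*-\delta)\mathbf 1\big)^+.$$
Its $i$th entry is the margin by which alternative $i$ is acceptable. A similarity model contains the peaks of all its members. For $x\in\mathcal X$, define
$$I_x(\mu,\delta)=\sum_{i=1}^k x_i\frac{h_i(\mu,\delta)^2}{2\sigma_i^2},\qquad I_x(\Theta,\delta)=\inf_{\mu\in\Theta}I_x(\mu,\delta),$$
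and
$$I^*(\Theta,\delta)=\max_{x\in\mathcal X}I_x(\Theta,\delta).\tag{1}$$
Problem (1) is a linear program in $x$, with one constraint for each peak. We call
$$k_{\rm eff}(\Theta,\delta)=\frac{\delta^2}{2\sigma^2I^*(\Theta,\delta)}$$
the *effective number of alternatives*. It is at most $k$. With equal variances, it equals $k$ when $\Theta=\mathbb R^k$, and equals $m$ when $\Theta$ groups the alternatives into $m$ clusters with a common value in each.

For graph models, (1) can be solved in polynomial time. Let $e_j$ be the $j$th unit vector and $W(x)=\mathrm{diag}(x_i/\sigma_i^2)$.

**Proposition 1.** *For $\Theta=\Theta(S,B)$, the quantity $I^*(\Theta,\delta)$ is the value of the semidefinite program*
$$\begin{aligned}\text{maximize}\quad&t\\ \text{subject to}\quad&\delta^2\big(W(x)+\lambda_jL\big)\succeq(2t+\lambda_jB^2)\,e_je_j^T,\quad j=1,\dots,k,\\&x\in\mathcal X,\quad\lambda_1,\dots,\lambda_k\ge0.\end{aligned}$$

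When $W(x)$ is a multiple of the identity, the least favorable peaks are multiples of columns of S-index matrices $(I+\lambda L)^{-1}$. These matrices will thus help to compute the allocation, although they will play no part in selection.

## 3. Optimal Budget Allocation Under a Similarity Model

Throughout, $\eta\in(0,1/2]$ is an arbitrary accuracy parameter. We have not tried to optimize numerical constants.

### 3.1. A Lower Bound for All Procedures

The behavior of a procedure when all means are equal determines a vector $x$, which limits its performance on every peak.

**Proposition 2.** *For every procedure with budget $M$, there exists $x\in\mathcal X$ with the following property. Let $\mu\in\mathbb R^k$, $\delta>0$, $h=h(\mu,(1+\eta)\delta)$ and $I=I_x(\mu,(1+\eta)\delta)$. If $I\le\eta^4\delta^2/(8\sigma^2)$, then*
$$\mathrm{PBS}(h,\delta)\ge\exp\Big(-\frac{MI+1}{1-\eta}\Big).$$

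The quantity $MI$ adds up the evidence from all alternatives on the peak. One might therefore expect that a matching procedure has to know which alternatives form a peak and pool their samples. We show next that it does not.

### 3.2. The Ticket Procedure

We issue $n$ *tickets*, each labeled with an alternative. An alternative may hold many tickets or none. Tickets are simulated and eliminated separately, even when they have the same label.

> **Algorithm 1: Ticket procedure.**
>
> **Input:** labels $a_1,\dots,a_n\in\{1,\dots,k\}$, and integers $N,R\ge1$ with $p:=4^R/n\le1/4$.
>
> **Initialization:** $A_0=\{1,\dots,n\}$, $N_0=N$, and $N_r=2^{r-1}N+\lceil4^{r-1}N/R\rceil$ for $r=1,\dots,R$.
>
> **For** $r=0,1,\dots,R$:
> 1. For each $t\in A_r$, take $N_r$ new samples of alternative $a_t$, and let $y_t^r$ be their mean.
> 2. Let $A_{r+1}$ consist of the $4^{R-r}$ tickets in $A_r$ with the largest $y_t^r$.
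>
> **Output:** the label of the single ticket in $A_{R+1}$.

Round 0 keeps a fraction $p$ of the tickets, and each later round keeps a quarter. The number of samples is
$$nN+\sum_{r=1}^R4^{R-r+1}N_r\le nN+4^R\big(2N+N+\tfrac43\big)\le(1+5p)\,nN.\tag{2}$$

**Theorem 1.** *Let $\xi>0$, and suppose that $g:=N\xi^2/\sigma^2\ge20000\log(1/p)$. For every $\mu\in\mathbb R^k$ and $\delta>0$, Algorithm 1 satisfies*
$$\mathrm{PBS}(\mu,\delta+\xi)\le\exp\Big(-N\sum_{t=1}^n\frac{h_{a_t}(\mu,\delta)^2}{2\sigma_{a_t}^2}\Big)+\exp\Big(-\frac{4^Rg}{4000R^2}\Big).\tag{3}$$

The proof shows that, outside an event accounted for by the second term, the true mean of the winner is almost as high as every elimination cutoff. A bad selection then requires *every* ticket on the peak to fall below $\mu^*-\delta$ in some round. These failures are independent, so their exponents add. This produces the same sum that pooling would have produced.

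### 3.3. The Separation Theorem

A *strategy* $\pi$ specifies a procedure for each budget $M$. Its rate on $\Theta$ is
$$\rho(\pi;\Theta,\delta)=\liminf_{M\to\infty}\,-\frac1M\log\sup_{\mu\in\Theta}\mathrm{PBS}(\mu,\delta),$$
and the optimal rate is $\rho^*(\Theta,\delta)=\sup_\pi\rho(\pi;\Theta,\delta)$.

For $x\in\mathcal X$, the *ticket strategy* $\pi^x$ runs Algorithm 1 with
$$R=\lceil\log_4k\rceil,\qquad n=\lceil6\cdot4^R/\eta\rceil,\qquad N=\Big\lfloor\frac{M}{(1+5p)n}\Big\rfloor,\tag{4}$$
and gives alternative $i$ at least $\lceil(n-k)x_i\rceil$ tickets. (If $N=0$, it selects arbitrarily.) It depends only on $x$ and $\eta$.

**Theorem 2 (Separation).** *There is a universal constant $c>0$ such that the following hold with*
$$\kappa(\delta)=\frac{c\,\eta^4\delta^2}{\sigma^2\log^2k}.$$

*(i) For every $x\in\mathcal X$, every similarity model $\Theta$ and every $\delta>0$,*
$$\rho\big(\pi^x;\Theta,(1+\eta)\delta\big)\ge\min\{(1-\eta)I_x(\Theta,\delta),\ \kappa(\delta)\}.$$

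*(ii) For every strategy $\pi$, there is a single $x\in\mathcal X$ such that, for all similarity models $\Theta$ and all $\delta>0$,*
$$I_x\big(\Theta,(1+\eta)\delta\big)\ge\min\Big\{(1-\eta)\rho(\pi;\Theta,\delta),\ \frac{\eta^4\delta^2}{8\sigma^2}\Big\}.$$

*Consequently, for every $\pi$ there is a ticket strategy $\pi^x$ such that, for all $\Theta$ and $\delta$ simultaneously,*
$$\rho\big(\pi^x;\Theta,(1+\eta)^2\delta\big)\ge\min\{(1-\eta)^2\rho(\pi;\Theta,\delta),\ \kappa(\delta)\}.\tag{5}$$

The strategy $\pi$ in (5) may use correlated beliefs, any selection index, or a graph learned during sampling. The cap $\kappa(\delta)$ is inactive unless the similarity information makes the problem very small.

**Corollary 1.** *There is a universal constant $C$ such that, if $k_{\rm eff}(\Theta,\delta)\ge C\eta^{-4}\log^2k$, then*
$$(1-\eta)\,\rho^*\Big(\Theta,\frac{\delta}{1+\eta}\Big)\le I^*(\Theta,\delta)\le\frac{\rho^*(\Theta,(1+\eta)\delta)}{1-\eta}.$$

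Some slack in the tolerance is unavoidable, because $\rho^*$ can jump. For example, if $\Theta$ says that all differences are at most $\delta$, the rate is infinite at $\delta$ and finite below it. The condition on $k_{\rm eff}$ is also of the right order.

**Theorem 3.** *Suppose that the variances are equal, $k\ge8$, and $m\ge2$ divides $k$. Let $\Theta_m$ be the similarity model in which at least $k/m$ alternatives attain $\mu^*$. For every $\delta>0$, we have $k_{\rm eff}(\Theta_m,\delta)=m$ and*
$$\rho^*(\Theta_m,\delta)\le\frac{4\delta^2}{\sigma^2\log^2(k/4)}.$$

Thus, if $m=o(\log^2k)$, no strategy attains a constant fraction of $I^*(\Theta_m,\delta)$, even with the tolerance doubled. The proof adapts to finitely many alternatives an idea of Gong and Sellke (2023), in which sample means are made to decline slowly with the sample size.

## 4. Separation at Finite Budgets

Rates describe the limit $M\to\infty$, whereas similarity is often invoked because $M$ is small relative to $k$. At the price of a constant factor, separation persists in that regime.

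**Theorem 4.** *Let $\delta\le\sigma$. Consider any procedure with budget $M$ such that $m:=M\delta^2/\sigma^2\ge8$. There is a version of Algorithm 1, with labels drawn independently from some $x\in\mathcal X$ and with budget at most $C\nu\eta^{-6}M$, such that for every $\mu\in\mathbb R^k$,*
$$\mathrm{PBS}^{\rm ticket}\big(\mu,(1+2\eta)\delta\big)\le8\,\mathrm{PBS}\big(h(\mu,(1+\eta)\delta),\delta\big)+2e^{-m/\log^2m}.$$
*Here $C$ is universal, and the right side refers to the given procedure.*

This bound does not involve $k$. Since it holds for each $\mu$, it can be maximized over a similarity model or averaged over a prior. For example, past data may supply bounds $\mathbb E(\mu_i-\mu_j)^2\le d_{i,j}^2$. The family of priors that obey these bounds is closed under taking peaks, so Theorem 4 also compares worst-case Bayes errors over that family.

For graph models, the constant factor can be removed, and so can the $\log^2k$ condition of Corollary 1.

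**Theorem 5.** *There is a constant $K_0$, depending only on $\eta$ and $\nu$, with the following property. Let $\Theta$ be any graph model, let $\delta\le\sigma$, and suppose that $k_{\rm eff}(\Theta,\delta)\ge K_0$ and $0<\alpha\le1/K_0$. Put*
$$T=\frac{\log(1/\alpha)}{I^*(\Theta,\delta)}=\frac{2\sigma^2k_{\rm eff}(\Theta,\delta)}{\delta^2}\log\frac1\alpha.$$

*(i) Some version of Algorithm 1, with at most $K_0k_{\rm eff}(\Theta,\delta)$ tickets and budget at most $(1+\eta)T$, has $\mathrm{PBS}(\mu,(1+\eta)\delta)\le\alpha$ for all $\mu\in\Theta$.*

*(ii) Any procedure with $\mathrm{PBS}(\mu,\delta/(1+\eta))\le\alpha$ for all $\mu\in\Theta$ has budget at least $(1-2\eta)T$.*

The tickets in (i) are obtained by rounding the solution of (1) with the matrix discrepancy theorem of Kyng et al. (2020). This step proves existence, and we make no claim about its computational cost.

**Example 1.** Let $S$ be the cycle with unit weights, let the variances be equal, and fix $\delta<\sigma$ and $B^2<2\delta^2$. Appendix B.1 shows that $k_{\rm eff}/k\to4B^2\delta^2/(4\delta^4+B^4)$. This limit is continuous in $\delta$, so the slack in Theorem 5 disappears. The least budget that guarantees $\mathrm{PBS}(\mu,\delta)\le\alpha$ on $\Theta(S,B)$ is
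$$(1+o(1))\,\frac{8\sigma^2B^2}{4\delta^4+B^4}\,k\log\frac1\alpha$$
as $k\to\infty$ and $\alpha\to0$ at any relative speed.

## 5. Consequences for S-index Selection

### 5.1. The Cost of Relying on the Selection Criterion

Theorem 2 shows that a good allocation makes a special selection criterion unnecessary. Conversely, no selection criterion can make up for a static allocation, or for one that ignores similarity.

**Proposition 3.** *The following bounds hold for every selection criterion.*

*(i) Let $\Theta$ be a graph model with $k_{\rm eff}(\Theta,\delta)$ larger than a constant depending only on $\eta$. If $\pi$ fixes its sample sizes in advance, then*
$$\rho\big(\pi;\Theta,\delta/(1+\eta)\big)\le\tfrac12(1+\eta)I^*(\Theta,\delta).$$

*(ii) Let the variances be equal, let $2\le m<k$, and let $\Theta=\{\mu:\mu_1=\dots=\mu_{k-m}\}$, so that $k_{\rm eff}=m+1$. If $\pi$ gives all alternatives the same expected sample size when $\mu=0$, then $\rho(\pi;\Theta,\delta)\le\delta^2/(\sigma^2k)$.*

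By (i) and Theorem 5, on every graph model of large effective size, a static allocation followed by the best possible index needs asymptotically at least twice the budget of a procedure that never smooths. Part (ii) covers all sequential allocation rules that treat the alternatives symmetrically. Attaching an index to such a rule can lose a factor of order $k/k_{\rm eff}$.

### 5.2. Wrong and Mislabeled Graphs

Suppose that we believe $\Theta$ but want protection in case it is false. Since
$$I_x(\mathbb R^k,\delta)=\frac{\delta^2}{2}\min_i\frac{x_i}{\sigma_i^2},$$
retaining a fraction $\theta$ of $I^*(\mathbb R^k,\delta)$ is equivalent to
$$x_i\ge\theta\,\frac{\sigma_i^2}{\sum_j\sigma_j^2},\qquad i=1,\dots,k.\tag{6}$$
Theorem 2 applies to $\Theta$ and $\mathbb R^k$ with the same $x$. In the regime of Corollary 1, and up to the factors $1\pm\eta$, the best rate on $\Theta$ among *all* strategies with this protection is therefore the value of (1) with the constraints (6) added. Testing or repairing the graph during sampling cannot improve this tradeoff.

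Next, suppose that the variances are equal and that $\Theta$ is invariant under a transitive group of permutations. The function $x\mapsto I_x(\Theta,\delta)$ is concave and invariant, so the uniform vector maximizes it. The optimal rate is then attained without looking at the graph. This applies to cycles, tori and hypercubes. It also applies to any graph that is trusted only up to a relabeling of its vertices, which is the premise of the dynamic update in Zhou et al. (2024).

## 6. Conclusion

For large problems, the worst-case value of similarity information is given by the linear program (1), and all of it can be obtained through the initial allocation. Under this criterion, the object to be learned from past data is a probability vector on the alternatives. A similarity matrix is useful as a means of computing that vector.

These results concern worst-case guarantees for selecting a near-best alternative, and the worst cases are peaks on a flat background. When most alternatives are clearly inferior, a procedure that keeps consulting the graph may do better than its guarantee. Our results thus do not conflict with the gains that Zhou et al. (2024) observe on particular instances. Finding the exact rates on such instances remains open.

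## Appendix A: Proof of the Separation Theorem

We use two standard facts. The first is the change-of-measure inequality (Kaufmann et al. 2016, Lemma 1). If a procedure takes $T_i$ samples of alternative $i$, then for every event $E$ determined by its run and every $h\in\mathbb R^k$,
$$\sum_i\mathbb E_0[T_i]\frac{h_i^2}{2\sigma_i^2}\ge P_0(E)\log\frac1{P_h(E)}-\log2.\tag{7}$$
The right side is the usual lower bound on the binary relative entropy.

The second is Gaussian concentration (Boucheron et al. 2013, Theorem 5.6). If $G$ is a standard normal vector and $F$ is $\ell$-Lipschitz, then $P(F(G)>\mathbb EF(G)+u)\le e^{-u^2/(2\ell^2)}$.

### A.1. Proof of Proposition 2

By adding unused samples, we may assume that the procedure takes exactly $M$. Let $w_i=\mathbb E_0[T_i]/M$ and $q_i=P_0(J=i)$, and define
$$x=(1-\eta/2)\,w+(\eta/2)\,q.$$
Since $\max_ih_i=(1+\eta)\delta$, a bad selection under $h$ is the event $E=\{h_J<\eta\delta\}$. Markov's inequality and $q\le2x/\eta$ give
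$$P_0(E^c)\le\frac{\sum_iq_ih_i^2}{\eta^2\delta^2}\le\frac{4\sigma^2I}{\eta^3\delta^2}\le\frac\eta2.$$
The left side of (7) is at most $MI/(1-\eta/2)$. Therefore
$$\log\frac1{P_h(E)}\le\frac{MI+\log2}{(1-\eta/2)^2}\le\frac{MI+1}{1-\eta}.\qquad\square$$

### A.2. Proof of Theorem 1

Generate independent sample means $y_t^r$ in advance for all tickets and all rounds, whether or not they are used. Let $\tau_r=\min_{t\in A_{r+1}}y_t^r$ be the cutoff in round $r$. For $1\le r\le R+1$, let $v_r$ be a median of the true means $(\mu_{a_t})_{t\in A_r}$, so that $v_{R+1}=\mu_J$. For $1\le r\le R$, let
$$d_r=\Big(\frac1{|A_r|}\sum_{t\in A_r}(y_t^r-\mu_{a_t})^2\Big)^{1/2},\qquad Z=\sum_{r=1}^Rd_r.$$

*Step 1: The cutoffs in rounds $r\ge1$.* At least half of the survivors of round $r$, and hence at least $|A_r|/8$ tickets, have $\mu_{a_t}\le v_{r+1}$ and $y_t^r\ge\tau_r$. Thus
$$\tau_r\le v_{r+1}+3d_r.$$
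At least $|A_r|/2$ tickets in $A_r$ have $\mu_{a_t}\ge v_r$. At least $|A_r|/4$ of them are eliminated, and so have $y_t^r\le\tau_r$. Thus
$$v_r\le\tau_r+2d_r.$$
Chaining these inequalities yields
$$\max\{v_1,\tau_1,\dots,\tau_R\}\le\mu_J+5Z.\tag{8}$$

*Step 2: Concentration of $Z$.* Let $G_r$ list the standardized errors in round $r$ of the tickets in $A_r$, in order of ticket number. Given the earlier rounds, $G_r$ is standard normal, and its dimension $|A_r|$ is deterministic. Hence $G=(G_1,\dots,G_R)$ is a standard normal vector, and
$$Z\le F(G):=\sum_{r=1}^R\frac{\sigma\|G_r\|_2}{\sqrt{|A_r|N_r}}.$$
Since $N_r\ge2^{r-1}N$ and $g\ge20000$,
$$\mathbb EF(G)\le\sigma\sum_rN_r^{-1/2}\le\frac{3.5\,\xi}{\sqrt g}\le\frac\xi{40}.$$
Since $|A_r|N_r\ge4^RN/R$, the Cauchy–Schwarz inequality shows that the squared Lipschitz constant of $F$ is at most $\sigma^2R^2/(4^RN)$. Consequently,
$$P(Z>\xi/20)\le\exp\Big(-\frac{4^Rg}{3200R^2}\Big).\tag{9}$$

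*Step 3: The cutoff in round 0.* If $\tau_0>v_1+\xi/4$, then at least $j=4^R/2$ tickets have $y_t^0-\mu_{a_t}>\xi/4$. The assumption on $g$ implies $g/64\ge\log(2e/p)$, so
$$P(\tau_0>v_1+\xi/4)\le\binom nje^{-jg/32}\le\Big(\frac{2e}p\,e^{-g/32}\Big)^j\le e^{-4^Rg/128}.\tag{10}$$
Because $4^Rg/R^2\ge80000$, the bounds (9) and (10) sum to at most the second term of (3). Outside these two events, (8) gives
$$\tau_r\le\mu_J+\xi/2,\qquad r=0,\dots,R.\tag{11}$$

*Step 4: Every ticket on the peak must fail.* Write $h=h(\mu,\delta)$. Suppose that (11) holds and $\mu_J<\mu^*-\delta-\xi$. Then every cutoff is below $\mu^*-\delta-\xi/2$. A ticket $t$ with $h_{a_t}>0$ has $\mu_{a_t}-h_{a_t}=\mu^*-\delta$. It is not the winner, so it is eliminated in some round. Therefore the event
$$E_t=\{y_t^r<\mu_{a_t}-h_{a_t}-\xi/2\ \text{ for some }0\le r\le R\}$$
occurs for every such $t$. These events depend on disjoint sets of the pregenerated means, so they are independent. Moreover,
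$$P(E_t)\le\sum_{r=0}^R\exp\Big(-\frac{N_r(h_{a_t}+\xi/2)^2}{2\sigma_{a_t}^2}\Big)\le\exp\Big(-\frac{Nh_{a_t}^2}{2\sigma_{a_t}^2}\Big)\Big(e^{-g/8}+\sum_{r\ge1}e^{-2^{r-1}g/8}\Big).$$
The last factor is less than 1. Multiplying over the tickets with $h_{a_t}>0$ gives the first term of (3). $\square$

### A.3. Proofs of Theorem 2 and Corollary 1

*Part (i).* The choices (4) give $\eta/7\le p\le\eta/6$, $k\le pn$ and $R\le\log_2k$. The required tickets are available because $\sum_i\lceil(n-k)x_i\rceil\le n$, and (2) shows that the budget is respected.

Apply Theorem 1 with $\xi=\eta\delta$. Its hypothesis holds for all large $M$ and does not involve $\mu$. For $\mu\in\Theta$, the first term of (3) is at most $\exp(-(n-k)NI_x(\Theta,\delta))$, whose rate is at least
$$\frac{1-p}{1+5p}\,I_x(\Theta,\delta)\ge(1-\eta)I_x(\Theta,\delta).$$
The second term has rate $p\eta^2\delta^2/\big(4000(1+5p)\sigma^2R^2\big)$, which is at least $\kappa(\delta)$ for a small universal $c$.

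*Part (ii).* Let $x^M$ be the vector that Proposition 2 assigns to $\pi$ at budget $M$. Let $x$ be the limit of a convergent subsequence. This choice does not depend on $\Theta$ or $\delta$.

Suppose that $\mu\in\Theta$ satisfies $I_x(\mu,(1+\eta)\delta)<\eta^4\delta^2/(8\sigma^2)$. Proposition 2 then applies to $\mu$ for all large $M$ in the subsequence. Since $h(\mu,(1+\eta)\delta)\in\Theta$, we obtain
$$(1-\eta)\rho(\pi;\Theta,\delta)\le I_x(\mu,(1+\eta)\delta).$$
So for every $\mu\in\Theta$, the quantity $I_x(\mu,(1+\eta)\delta)$ is at least one of the two terms of the minimum in (ii). Taking the infimum over $\mu$ proves (ii).

For (5), apply (i) at tolerance $(1+\eta)\delta$ and then (ii), taking $c\le(\log2)^2/16$.

*Corollary 1.* Put $\delta_0=\delta/(1+\eta)$. For $C$ large, the hypothesis gives $I^*(\Theta,\delta)\le\kappa(\delta)$ and $I^*(\Theta,\delta)<\eta^4\delta_0^2/(8\sigma^2)$. The right inequality follows from (i) with an optimal $x$, and the left one from (ii) at tolerance $\delta_0$. $\square$

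## Appendix B: Other Proofs

For a graph model, let $H=\{h\in\Theta(S,B):h\ge0,\ \max_ih_i=\delta\}$. This compact set is exactly the set of peaks at tolerance $\delta$. We abbreviate $I^*=I^*(\Theta,\delta)$ and $K=k_{\rm eff}(\Theta,\delta)$.

### B.1. Proof of Proposition 1 and Calculation for Example 1

Clipping the entries of a vector to $[0,\delta]$ increases neither $v^TW(x)v$ nor $v^TLv$. Hence
$$2I_x(\Theta,\delta)=\min_j\ \min\{v^TW(x)v:\ v_j=\delta,\ v^TLv\le B^2\}.$$
The vector $\delta\mathbf 1$ is strictly feasible for each inner problem, so strong duality holds and the dual optimum is attained. The $j$th inner value is therefore at least $2t$ if and only if, for some $\lambda_j\ge0$,
$$v^T(W(x)+\lambda_jL)v\ge2t+\lambda_jB^2\quad\text{whenever }v_j=\delta.$$
By homogeneity, this is the stated matrix inequality. $\square$

In Example 1, the uniform $x$ is optimal by concavity and symmetry. The same duality gives
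$$2k\sigma^2I^*=\sup_{\lambda\ge0}\Big\{\frac{\delta^2}{[(I+\lambda L)^{-1}]_{1,1}}-\lambda B^2\Big\}.$$
As $k\to\infty$,
$$[(I+\lambda L)^{-1}]_{1,1}=\frac1k\sum_{l=1}^k\frac1{1+2\lambda-2\lambda\cos(2\pi l/k)}\to\frac1{\sqrt{1+4\lambda}}.$$
The functions being maximized are concave, since they are Lagrangian dual functions. Their limit has a strict interior maximum, at $\sqrt{1+4\lambda}=2\delta^2/B^2$. The suprema thus converge to its value there, $\delta^4/B^2+B^2/4$, which gives the stated limit of $k_{\rm eff}/k$.

### B.2. Proof of Theorem 3

The uniform $x$ gives $I_x(\Theta_m,\delta)\ge\delta^2/(2m\sigma^2)$. For any $x$, the vector equal to $\delta$ on the $k/m$ alternatives with the smallest $x_i$, and to zero elsewhere, gives the reverse inequality. Hence $k_{\rm eff}=m$.

Fix a procedure with budget $M\ge k$. Put $n_0=4M/k$ and $\varepsilon=2\delta/\log(k/4)$, and define
$$f(j)=-\varepsilon\log\max\{1,j/n_0\},\qquad b_j=jf(j)-(j-1)f(j-1).$$
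Then $f(M)=-2\delta$, and the average of $b_1,\dots,b_j$ is $f(j)$. Let $P^\circ$ be the law under which outputs are independent and the $j$th output of each alternative is $\mathcal N(b_j,\sigma^2)$.

The final sample sizes and the selection take at most $k(M+1)^k$ joint values. Choose a most likely value $(n_1,\dots,n_k,i)$ under $P^\circ$, and let $E$ be the event that it occurs. Define
$$\mu_i=-2\delta,\qquad\mu_a=f(n_a)\quad(a\ne i).$$
Fewer than $k/4$ alternatives have $n_a>n_0$, so at least $k/2$ attain $\mu^*=0$. Thus $\mu\in\Theta_m$, and the selection on $E$ is bad under $\mu$.

The recursive formula for a sum of squared deviations gives, for every $n$,
$$\sum_{j=1}^n(b_j-f(n))^2=\sum_{j=2}^nj(j-1)\big(f(j)-f(j-1)\big)^2\le\varepsilon^2n.$$
The inequality uses $\big(\int_{j-1}^jdt/t\big)^2\le\int_{j-1}^jdt/t^2=1/(j(j-1))$. For alternative $i$, if $n_i\ge1$, centering at $-2\delta$ in place of $f(n_i)$ adds
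$$n_i\big(f(n_i)+2\delta\big)^2\le\varepsilon^2n_i\log^2(M/n_i)\le\varepsilon^2M.$$
Therefore
$$D:=\sum_a\sum_{j\le n_a}\frac{(b_j-\mu_a)^2}{2\sigma^2}\le\frac{\varepsilon^2M}{\sigma^2}.$$

The event $E$ depends only on the procedure's internal randomness and on the first $n_a$ outputs of each alternative $a$. On these outputs, $dP_\mu/dP^\circ=\exp(-D-\sqrt{2D}\,Y)$, where $Y$ is standard normal under $P^\circ$. Restricting to $Y\le M^{1/4}$ gives
$$P_\mu(E)\ge e^{-D-\sqrt{2D}M^{1/4}}\Big(\frac1{k(M+1)^k}-e^{-\sqrt M/2}\Big)\ge\exp\Big(-\frac{\varepsilon^2M}{\sigma^2}-o(M)\Big)$$
for large $M$. Every strategy thus has rate at most $\varepsilon^2/\sigma^2$. $\square$

### B.3. Proof of Theorem 4

Take $x$ from Proposition 2, and set
$$N=\Big\lceil\frac{30000\,\sigma^2}{\eta^2\delta^2}\Big\rceil,\qquad b=\frac{34000\,\nu}{\eta^2},\qquad\Lambda=\frac{8(1+b)}{\eta^4}.$$
Since $\delta\le\sigma$, we have $N\le30001\sigma^2/(\eta^2\delta^2)$. Let $n=4^{R+1}$ be the smallest power of 4 with $nN\ge\Lambda M$. Then $n\ge2m\ge16$, so $R\ge1$ and $p=1/4$. By (2), the budget is at most $9\Lambda M$.

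Fix $\mu$, and let $h$ and $I$ be as in Proposition 2. Conditionally on the labels, apply Theorem 1 at tolerance $(1+\eta)\delta$ with $\xi=\eta\delta$. This is allowed because $g\ge30000>20000\log4$. The second term of (3) is at most
$$e^{-n/R^2}\le e^{-n/\log^2n}\le e^{-m/\log^2m}.$$

The numbers $t_i=Nh_i^2/(2\sigma_i^2)$ lie in $[0,b]$, so $e^{-t_i}\le1-t_i/(1+b)$. The expectation over the labels of the first term of (3) is therefore
$$\Big(\sum_ix_ie^{-t_i}\Big)^n\le\exp\Big(-\frac{nNI}{1+b}\Big)\le e^{-8MI/\eta^4}.$$
If $I>\eta^4\delta^2/(8\sigma^2)$, this is at most $e^{-m}\le e^{-m/\log^2m}$. Otherwise it is at most $e^{-2MI}$, and Proposition 2 gives $e^{-2MI}\le e^2\,\mathrm{PBS}(h,\delta)\le8\,\mathrm{PBS}(h,\delta)$. $\square$

### B.4. Proof of Theorem 5

We use Theorem 1.4 of Kyng et al. (2020): *if $\zeta_i$ are independent real random variables with finite support and $u_i$ are vectors, then there are values $n_i$ in the supports of the $\zeta_i$ such that*
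$$\Big\|\sum_i(n_i-\mathbb E\zeta_i)\,u_iu_i^T\Big\|\le4\,\Big\|\sum_i\mathrm{Var}(\zeta_i)(u_iu_i^T)^2\Big\|^{1/2},\tag{12}$$
*where $\|\cdot\|$ is the operator norm.* The device below of adding a coordinate to control the total count follows Lau and Zhou (2020).

**Lemma 1.** *Let $K\ge1$, $0<\gamma\le1/4$ and $s=64\nu K/\gamma^2$. There are nonnegative integers $n_1,\dots,n_k$ with $|\sum_in_i-s|\le\gamma s$ and*
$$\sum_in_i\frac{h_i^2}{2\sigma_i^2}\ge(1-2\gamma)\,sI^*\qquad\text{for all }h\in H.$$

*Proof.* Let $x$ solve (1), and put $V=W(x)/(2I^*)$ and $A=V+L/B^2$. Then $h^TVh\ge1$ for all $h\in H$.

For $v\ne0$, let $h=\delta|v|/\|v\|_\infty$, with absolute values taken componentwise. Either $h\in H$ or $h^TLh>B^2$, and in both cases $h^TAh\ge1$. Taking absolute values does not increase the quadratic form of $A$, so $v^TAv\ge\|v\|_\infty^2/\delta^2$. Hence $A$ is positive definite and
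$$(A^{-1})_{i,i}=\max_{v\ne0}\frac{v_i^2}{v^TAv}\le\delta^2.$$

Define vectors in $\mathbb R^{k+1}$ by
$$u_i=\frac1{\sqrt s}\Big(\frac{A^{-1/2}e_i}{\sqrt{2\sigma_i^2I^*}},\ 1\Big),\qquad\text{so that}\qquad\|u_i\|_2^2\le\frac{\nu K+1}s\le\frac{\gamma^2}{32}.$$
Let $\zeta_i$ take the values $\lfloor sx_i\rfloor$ and $\lceil sx_i\rceil$ with mean $sx_i$. Then $\mathrm{Var}(\zeta_i)\le sx_i$. The positive semidefinite matrix $\sum_isx_iu_iu_i^T$ has diagonal blocks $A^{-1/2}VA^{-1/2}\preceq I$ and $1$, so its norm is at most 2. The right side of (12) is thus at most $4(2\gamma^2/32)^{1/2}=\gamma$.

The last diagonal entry of the matrix on the left of (12) gives $|\sum_in_i-s|\le\gamma s$. Its upper left block gives $V'\succeq V-\gamma A$, where $V'=\mathrm{diag}\big(n_i/(2\sigma_i^2sI^*)\big)$. For $h\in H$,
$$h^TV'h\ge(1-\gamma)h^TVh-\gamma\,h^TLh/B^2\ge1-2\gamma.\qquad\square$$

*Proof of (i).* Put $\gamma=\eta/20$ and $\ell=\log(2/\alpha)$. Give alternative $i$ the $n_i$ tickets from Lemma 1, and let $n=\sum_in_i$. Let $R$ be the largest integer with $4^R\le\gamma n$, so that $\gamma/4<p\le\gamma$. Let $\xi=\eta\delta$ and
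$$N=\lceil N'\rceil,\qquad N'=\frac{\ell}{(1-2\gamma)sI^*}\ge\frac{\sigma^2}{\delta^2}\cdot\frac{\gamma^2\ell}{32\nu}.$$
Then $g\ge\eta^2\gamma^2\ell/(32\nu)$, and $N'\ge\gamma^2\ell/(32\nu)$ because $\delta\le\sigma$. Also $4^R>\gamma n/4\ge K$. Taking $K_0$ large, in terms of $\eta$ and $\nu$ only, therefore ensures all of the following:
$$g\ge20000\log\frac4\gamma,\qquad\frac{4^Rg}{4000R^2}\ge\ell,\qquad N\le(1+\gamma)N',\qquad\ell\le(1+\gamma)\log\frac1\alpha,\qquad n\le K_0K.$$
Theorem 1 applies, and by Lemma 1 each term of (3) is at most $e^{-\ell}=\alpha/2$. By (2), the budget is at most
$$\frac{(1+5\gamma)(1+\gamma)^3}{1-2\gamma}\,T\le(1+\eta)T.$$

*Proof of (ii).* Let the procedure have budget $M$, and take $x$ from Proposition 2. Since $H$ is compact, some $h\in H$ has $I_x(h,\delta)\le I^*$. For large $K_0$, Proposition 2 applies to $h$ at tolerance $\delta/(1+\eta)$ and yields
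$$MI^*\ge(1-\eta)\log(1/\alpha)-1\ge(1-2\eta)\log(1/\alpha).\qquad\square$$

### B.5. Proof of Proposition 3

*Part (i).* Put $\gamma=\eta/4$ and $\beta=1/(\gamma^2K)$. By the minimax theorem applied to (1), there is a finitely supported distribution on $H$ with $\mathbb Eh_i^2\le2\sigma_i^2I^*$ for all $i$. Draw $h,h'$ independently from it, and let
$$f=(h-\gamma\delta\mathbf 1)^+,\qquad f'=(h'-\gamma\delta\mathbf 1)^+,\qquad z=\min\{f,f'\}.$$
Markov's inequality gives $P(f_i>0)\le\beta$ for every $i$.

If $f$ or $f'$ vanishes at both $i$ and $j$, then $z_i=z_j=0$. In all cases $|z_i-z_j|\le\max\{|f_i-f_j|,|f_i'-f_j'|\}$. Hence
$$(z_i-z_j)^2\le(f_i-f_j)^2\,\mathbf 1\{f_i'+f_j'>0\}+(f_i'-f_j')^2\,\mathbf 1\{f_i+f_j>0\},$$
and independence gives $\mathbb E[z^TLz]\le4\beta B^2$.

Let $E$ be the event that $z^TLz\le\gamma^2B^2$ and that each of $f,f'$ vanishes at the first maximizer of the other. For $K$ large,
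$$P(E)\ge1-4\beta/\gamma^2-2\beta\ge1-\gamma.$$
Let $T_i$ be the fixed sample sizes at budget $M$. The nonnegative variable $U=\sum_iT_i(f_i-f_i')^2/\sigma_i^2$ has mean at most $4MI^*$, because $(f_i-f_i')^2\le h_i^2+(h_i')^2$. Some outcome in $E$ therefore has $U\le4MI^*/(1-\gamma)$. For this outcome, set
$$\mu=\frac{f-z}{1+\gamma},\qquad\mu'=\frac{f'-z}{1+\gamma}.$$
Both vectors lie in $\Theta$, by the triangle inequality for $v\mapsto(v^TLv)^{1/2}$. They are nonnegative, their supports are disjoint, and each has maximum $(1-\gamma)\delta/(1+\gamma)>\delta/(1+\eta)$. Every selection is thus bad under at least one of them.

Under $\mu$ and $\mu'$, the data are Gaussian with a common covariance and with Mahalanobis distance at most $\sqrt U$. By the Neyman–Pearson lemma, one of the two error probabilities is at least $\Phi(-\sqrt U/2)$, where $\Phi$ is the standard normal cdf. The rate is therefore at most $I^*/(2(1-\gamma))\le(1+\eta)I^*/2$.

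*Part (ii).* At each budget, some $i>k-m$ has $P_0(J=i)\le1/m\le1/2$. For $\delta'>\delta$, the vector $h=\delta'e_i$ lies in $\Theta$, and every $J\ne i$ is a bad selection under $h$. Since $\mathbb E_0[T_i]\le M/k$, inequality (7) gives
$$\frac{M(\delta')^2}{2k\sigma^2}\ge\frac12\log\frac1{\mathrm{PBS}(h,\delta)}-\log2.$$
Divide by $M$, let $M\to\infty$, and then let $\delta'\downarrow\delta$. $\square$
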